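# Generalised Dining Philosophers: When Can Local Feedback Control Self-Stabilise?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed solution of Choppella, Viswanath and Sanjeev to the Generalised Dining Philosophers problem, each synchronous local controller sees only whether its own philosopher and the neighbours are thinking, hungry or eating. We ask whether controllers wired in this way can recover from an arbitrary state. On a ring of N philosophers they can if and only if N ≤ 4. At Dijkstra's table of five, unbounded memory, distinct names and private coins do not suffice against an adaptive adversary.

Recovery is possible on every chordal conflict graph, and impossible on every graph with an induced cycle of length at least five. If hungry philosophers may withdraw their requests, it is possible exactly on the chordal graphs. Without withdrawals, we give the exact answer for graphs with no induced 4-cycle, for triangle-free graphs and for co-bipartite graphs.

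## 1. Introduction: The recovery problem

In the Dining Philosophers problem [6], each philosopher cycles through thinking, being hungry and eating. Neighbours in a *conflict graph* must not eat together, and every hungry philosopher must eventually eat.

Choppella, Viswanath and Sanjeev [3] treat this as a problem of feedback control. Each philosopher has a local controller that decides when it may start eating. The controllers are not connected to one another. A controller reads only the *activities* (thinking, hungry or eating) of its philosopher and of the neighbours. From these it maintains a private copy of the priority on each incident edge.

This solution depends on its initial state. Suppose that a fault leaves the philosophers on a cycle hungry, with the priorities pointing around the cycle. Each then waits for the next forever. The authors of [3] note that their solution is not self-stabilising. We ask whether a different control law could be.

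**Definition 1.1 (Recovery problem).** Given a conflict graph, design local controllers that read only the activities of their own philosopher and its neighbours. From *any* initial activities and controller states, provided that every meal is finite, they must ensure:

1. **Eventual safety:** from some step on, no two neighbours eat together.
2. **Starvation freedom:** no philosopher stays hungry forever.
3. **Non-intrusiveness:** thinking and eating philosophers follow their own choices.

We call the graph *stabilisable* if such controllers exist.

The difficulty is that a hungry philosopher cannot see why its hungry neighbour is waiting. There may be a deadlock, and then someone must go ahead. Or the neighbour may be blocked by an eater out of sight, and then going ahead repeatedly may starve it. Whether these demands can be reconciled depends on the graph.

We also consider a variant *with withdrawals*, in which a hungry philosopher may give up and return to thinking. A *hole* is an induced cycle of length at least four, and a graph is *chordal* if it has no hole. A graph is *co-bipartite* if its vertices can be partitioned into two cliques.

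**Theorem 1.2.** In the synchronous model of Section 2:

1. With withdrawals, a graph is stabilisable if and only if it is chordal.
2. Without withdrawals, every chordal graph is stabilisable. Every stabilisable graph has no hole of length at least five, and has an orientation in which the in-neighbours of each vertex form a clique.
3. Without withdrawals:
   - (a) the ring of N ≥ 3 philosophers is stabilisable if and only if N ≤ 4;
   - (b) a graph with no induced 4-cycle is stabilisable if and only if it is chordal;
   - (c) a triangle-free graph is stabilisable if and only if each component is a tree or has exactly one cycle, of length four;
   - (d) a co-bipartite graph is stabilisable if and only if it is a circular-arc graph.

The positive results use deterministic controllers, designed for the given graph, with O(N log N) bits of state each, where N is the number of philosophers. On chordal graphs, if meals last at most τ steps, waiting and recovery take $N^{O(1)}\tau$ steps. The negative results allow infinite memory. They also hold for randomised controllers against an adaptive adversary.

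**Paper roadmap.** Section 2 fixes the model. Section 3 proves the negative results. Section 4 constructs a controller and proves safety and starvation freedom. Section 5 applies it to particular graphs and completes the proof of Theorem 1.2. Sections 6 and 7 discuss related work and what remains open.

## 2. Systems and runs

Let $G=(V,E)$ be the conflict graph, let $N=|V|$, and write $E(v)$ for the set of neighbours of $v$. Philosopher $v$ has an activity $a_v\in\{\mathsf t,\mathsf h,\mathsf e\}$. Its *view* $\vec a_v$ lists, by name, the activities of $v$ and of its neighbours.

A *local controller* consists of a finite or countably infinite state set, an update function $\delta_v$, and a command function $g_v$. These may depend on $G$ and $v$ in any way. We use the polled dynamics of [3], with a prime denoting the value at the next step:

$$c_v=g_v(q_v,\vec a_v),\qquad q_v'=\delta_v(q_v,\vec a_v^{\,\prime}).$$

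The activities change as follows.

- A thinker chooses whether to keep thinking or become hungry.
- An eater chooses whether to keep eating or start thinking.
- A hungry philosopher starts eating if $c_v={!1}$ and stays hungry if $c_v={!0}$. With withdrawals, it may instead choose to start thinking, whatever the command.

Non-intrusiveness is thus built into the model.

A *configuration* gives all activities and controller states. A *run* starts at step 0 in some configuration and follows some sequence of choices. A *meal* is a maximal interval of steps in which a philosopher eats, and a *session* is a maximal interval in which it is hungry. A run is *admissible* if all its meals are finite. A *collision* is a step at which two neighbours eat. A philosopher *starves* if it has an infinite session.

The controllers are *stabilising* if every admissible run, from every configuration, has finitely many collisions and no starvation.

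The interconnect in [3] also asks that the priority bits at the two ends of an edge be compatible. This is an invariant of correctly initialised runs, and no controller reads the other end's bit. We assume no such invariant after a fault.

## 3. Limits of local control

Fix stabilising controllers on $G$. We first find situations in which a controller must let its philosopher eat, and then use those situations to starve a neighbour.

### 3.1 Insistence

**Definition 3.1.** Vertex $v$ *insists on* $X\subseteq E(v)$ if the following holds from every state of its controller. If the view constantly shows $v$ and $X$ hungry and the other neighbours thinking, the controller eventually issues $!1$. We write $v\to u$, and call this an *arrow*, if $v$ insists on $\{u\}$.

**Lemma 3.2 (Someone insists).** Every nonempty $S\subseteq V$ contains a vertex $v$ that insists on $E(v)\cap S$.

*Proof.* Otherwise, start each $v\in S$ hungry, in a controller state witnessing that it does not insist. Let everyone else think forever. No view ever changes, and all of $S$ starves. ∎

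In particular, every vertex insists on $\emptyset$, and every edge carries an arrow in at least one direction.

**Lemma 3.3 (Clean start).** There is a configuration $\gamma$ in which everyone thinks and from which no run has a collision.

*Proof.* From any configuration, end each meal immediately and let no thinker become hungry. By starvation freedom, eventually everyone thinks. Call this *emptying the table*. If a collision could be reached from every all-thinking configuration, we could alternate between reaching one and emptying the table. The resulting run would be admissible and have infinitely many collisions. ∎

The runs below start from $\gamma$, and philosophers who are not mentioned think throughout. A philosopher is *covered* while at least one of its neighbours is eating. Since there are no collisions, a hungry philosopher cannot start eating while covered.

**Lemma 3.4 (Arrows into a vertex come from a clique).** If $v\to u$ and $w\to u$ with $v\ne w$, then $v$ and $w$ are adjacent.

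*Proof.* Suppose not. Make $v$ hungry, wait until it eats, and then make $u$ hungry.

While $v$ keeps eating, make $w$ hungry. Its only non-thinking neighbour is $u$, which is covered and stays hungry. Hence $w$ eventually eats. Now end the meal of $v$ and repeat with the roles exchanged. Every meal is finite, but $u$ is always covered and starves. ∎

**Corollary 3.5 (Holes are directed).** Each edge of a hole carries exactly one arrow, and these arrows run around the hole in one direction.

*Proof.* Each edge carries at least one arrow, and each vertex receives at most one from within the hole. There are as many edges as vertices, so equality holds in both statements. ∎

### 3.2 Long holes

The next lemma is the main step. Its proof must control a fourth philosopher, whose hunger the adversary can start but cannot prolong.

**Lemma 3.6 (Path lemma).** Let $w,x,y,z$ be an induced path with $w\to x$ and $x\to y$. Then $y$ does not insist on $\{x,z\}$.

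*Proof.* Suppose that it does. A *checkpoint* is a configuration reachable from $\gamma$ in which $w$ eats, $x$ and $y$ are hungry, and everyone off the path thinks. The activity of $z$ is arbitrary. We reach a checkpoint by letting $w$ eat and then making $x$ and $y$ hungry.

A *trial* is a continuation from a checkpoint in which $w$ keeps eating and $z$ makes arbitrary choices. It *succeeds* when $y$ starts eating.

**Case 1: every checkpoint has a successful trial.** Play one. Keep $y$ eating, end the meal of $w$, and make $w$ hungry again. Since $w$ sees only the hungry $x$, it eventually eats. End the meal of $y$ and make $y$ hungry. We are back at a checkpoint, so we can repeat.

The meals of $w$ and $y$ are finite. So are those of $z$, because $z$ cannot eat while $y$ does. But $x$ is always covered and starves.

**Case 2: some checkpoint $\kappa$ has no successful trial.** We claim:

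> (∗) In no continuation from $\kappa$ in which $y$ stays hungry and everyone off the path thinks does $z$ stay hungry forever.

In such a continuation, $z$ always sees $y$ hungry and its other neighbours thinking. Its evolution therefore depends only on its own choices. If it stayed hungry forever, we could copy those choices into a trial from $\kappa$. That trial does not succeed, so $y$ stays hungry and $z$ evolves as before. From some step on, $y$ then sees exactly $x$ and $z$ hungry. It insists on this set, so the trial succeeds after all. This proves (∗).

Starting from $\kappa$, keep $w$ eating until $z$ eats, making $z$ hungry if necessary. This takes finite time by (∗), and $y$ stays hungry. Keep $z$ eating and let $w$ think from now on. Since $x\to y$, philosopher $x$ eventually eats.

Now alternate the meals of $x$ and $z$, ending each only after the other philosopher has begun a new one. Philosopher $x$ always gets to eat because $x\to y$, and $z$ does by (∗). The run is admissible, but $y$ is always covered and starves. ∎

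**Theorem 3.7.** A stabilisable graph has no hole of length at least five, and has an orientation in which every in-neighbourhood is a clique. A graph that is stabilisable with withdrawals is chordal.

*Proof.* Orient each edge along one of its arrows. By Lemma 3.4, in-neighbourhoods are cliques.

By Lemma 3.2, some vertex $y$ of any hole insists on its two neighbours in the hole. By Corollary 3.5, the hole contains consecutive vertices $w\to x\to y\to z$. If its length is at least five, these form an induced path, contradicting Lemma 3.6.

Now allow withdrawals. Everything above still applies, and Lemma 3.3 gives a start that is clean for runs with withdrawals too. It remains to exclude a hole $w\to x\to y\to z\to w$ in which $y$ insists on $\{x,z\}$. Let $w$ eat, make $x$ hungry, and repeat these steps:

1. While $w$ eats, make $y$ and $z$ hungry. Both $x$ and $z$ are covered, so $y$ eventually eats.
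2. While $y$ eats, end the meal of $w$, let $z$ withdraw, and make $w$ hungry. Since $w\to x$, it eventually eats.
3. End the meal of $y$.

Philosopher $x$ is always covered and starves. ∎

### 3.3 Randomised controllers

Now let each controller draw its next state using fresh private coins. A *strategy* makes the philosophers' choices as a function of the configurations so far. We require that, for every initial configuration and strategy, the admissible runs with starvation or infinitely many collisions have probability zero.

**Proposition 3.8.** Theorem 3.7 holds for randomised controllers.

*Proof.* Read "eventually" in Definition 3.1 as "eventually, with probability one". Lemma 3.2 holds by independence, and emptying the table terminates almost surely.

Say that a strategy *wins* if it produces a collision or an admissible run with starvation. In place of Lemma 3.3, it suffices to win with probability arbitrarily close to one from every all-thinking configuration. Indeed, we can play such strategies in succession, emptying the table after each collision, with failure probabilities summing to at most 1/2. This violates the requirement.

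The schedules of Lemma 3.4 and of the withdrawal argument win almost surely. It remains to treat Lemma 3.6.

Drop reachability from the definition of a checkpoint, and stop at the first collision. Let $p(\kappa)$ be the supremum of the probability that a trial from $\kappa$ succeeds or collides. Fix $\varepsilon>0$. While $p(\kappa)\ge\varepsilon$, play a trial of bounded length that succeeds or collides with probability at least $\varepsilon/2$. After a success, proceed as in Case 1. After neither a success nor a collision, we are again at a checkpoint. Almost surely we either win or reach a checkpoint with $p(\kappa)<\varepsilon$.

From that checkpoint play Case 2. Apart from a null event, it can fail in two ways.

- Philosopher $y$ eats before the first meal of $w$ is ended. This has probability at most $p(\kappa)$.
- Both $y$ and $z$ stay hungry forever. Condition on the coins of all controllers except that of $z$. While $y$ stays hungry, the choices of $z$ are then a function of its own history. Using this function in a trial shows, as in (∗), that the event has probability at most $p(\kappa)$.

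We therefore win with probability at least $1-2\varepsilon$. ∎

## 4. A stabilising local controller

### 4.1 Informal introduction to the control law

The controller has three tasks. It must decide when its philosopher may stop waiting for hungry neighbours. It must keep two neighbours from starting to eat at the same step. Finally, it must leave pauses between meals in which a waiting neighbour can enter.

The first task is handled by a combinatorial rule. For $A\subseteq V$, let $C(A)=\bigcap_{y\in A}E(y)$. Call $A$ *co-connected* if the complement of the graph induced by $A$ is connected.

**Definition 4.1.** An *admission rule* assigns to each vertex $v$ a family $I_v$ of subsets of $E(v)$ such that:

- **(A1)** Every nonempty $S\subseteq V$ contains a vertex $v$ with $E(v)\cap S\in I_v$.
- **(A2)** For every co-connected $A$ with $|A|\ge2$ and every nonempty $Z\subseteq C(A)$, some $y\in A$ has no $X\in I_y$ with $X\cap C(A)=Z$.

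Condition (A1) prevents deadlock. Condition (A2) prevents the members of $A$ from overlapping their meals forever while $Z$ waits.

A chordal graph has a vertex order in which the later neighbours of each vertex form a clique [9]. Its *chordal rule* lets $I_v$ consist of all sets of earlier neighbours of $v$. The last vertex of $S$ satisfies (A1). For (A2), take $z\in Z$ and two non-adjacent members of $A$. One of them precedes $z$ and serves as $y$.

The second task is handled by time slots with prime periods. For the third, each philosopher waits for a pause before eating, and the required pause shortens as it keeps waiting. We shall show that a starving philosopher would eventually need a shorter pause than any neighbour that keeps eating.

We prove the following.

**Theorem 4.2.** There are stabilising controllers with $O(N\log N)$ bits of state each in both of these cases:

- **Chordal case:** $G$ is chordal, and withdrawals are allowed.
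- **General case:** $G$ has an admission rule, and withdrawals are not allowed.

### 4.2 Formal structure of the controller

In the chordal case use the chordal rule and put $R=6N$. In the general case put $R=(3N+2)^N$. Give the vertices distinct primes $p_v\ge N$ of size $N^{O(1)}$, and set

$$L=N\max_v p_v,\qquad \Lambda=(N+2)L,\qquad M=\Lambda R,$$

$$T(\ell)=(N+1-\ell)L\qquad(0\le\ell\le N).$$

Let $H_v$ denote the set of hungry neighbours of $v$. Call $v$ *quiet* at a step if it is hungry and no neighbour is eating. The state of its controller consists of:

- a set $O_v\subseteq E(v)$ of *seniors*;
- a flag $f_v$, and we say that $v$ is *admitted* when it is true;
- a counter $s_v\in\{0,\dots,T(0)\}$;
- a counter $k_v\in\{0,\dots,NM\}$, which defines the *level* $\ell_v=\lfloor k_v/M\rfloor$;
- a residue $r_{v,u}$ modulo $p_u$ for each $u\in E(v)\cup\{v\}$.

These occupy $O(N\log N)$ bits. The rule and the primes are part of the fixed program.

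**Next state.** Set $r'_{v,u}=r_{v,u}+1$ if $a'_u=\mathsf h$, and $r'_{v,u}=0$ otherwise.

If $a'_v\ne\mathsf h$, reset $O'_v=E(v)$, $f'_v=\mathsf{false}$ and $s'_v=k'_v=0$. If $a'_v=\mathsf h$, set

$$
\begin{aligned}
O'_v&=O_v\cap H'_v,\\
f'_v&=f_v\ \lor\ \exists X\in I_v:\ O'_v\subseteq X\subseteq H'_v,\\
s'_v&=\min(s_v+1,\,T(0))\ \text{ if $v$ is now quiet, and } 0\text{ otherwise},\\
k'_v&=\min(k_v+1,\,NM)\ \text{ if $f'_v$ holds and $v$ is now quiet, and } k_v\text{ otherwise}.
\end{aligned}
$$

**Command.** A step is *free* for $v$ if $r_{v,v}=0$ and $r_{v,u}\ne0$ for all $u\in O_v$. The controller issues $!1$ exactly when $v$ is admitted, $s_v\ge T(\ell_v)$, and the step is free.

A session is *fresh* if it starts at step 2 or later, so that a reset precedes it. In a fresh session, $O_v$ is exactly the set of neighbours that have been hungry throughout the session so far. Also, $s_v$ counts consecutive quiet steps, up to its cap.

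**Lemma 4.3 (Pauses are used).** A philosopher cannot be admitted, quiet and of level at least $\lambda$ at $T(\lambda)+L$ consecutive steps after step 0. In particular, it cannot be admitted and quiet at $\Lambda$ such steps.

*Proof.* Any $L$ consecutive steps of a session of $v$ contain $N$ steps, spaced $p_v$ apart, with $r_{v,v}=0$. A neighbour $u$ belongs to $O_v$ during an initial part of this interval, and there $r_{v,u}$ advances by one at each step. Since $p_u\ge N$ is coprime to $p_v$, this neighbour rules out at most one of the $N$ steps. There are fewer than $N$ neighbours, so some step is free.

From the $T(\lambda)$-th of the steps in the statement onwards, $s_v\ge T(\lambda)\ge T(\ell_v)$. One of the $L$ steps starting there is free. The command is then $!1$, so $v$ is not hungry at the next step, which still lies in the interval. ∎

### 4.3 Safety

**Lemma 4.4 (Fresh sessions are safe).** Meals of two neighbours that both follow fresh sessions do not overlap.

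*Proof.* The command $!1$ in a fresh session requires a quiet step. Overlapping meals of $u$ and $v$ must therefore start together, say at step $i+1$.

Assume that the session of $u$ began no later than that of $v$. Then $u\in O_v$ at step $i$. The residues $r_{v,u}$ and $r_{u,u}$ were both reset just before the session of $u$, so they are equal. Step $i$ is free for $u$, so both are zero. Hence step $i$ is not free for $v$, a contradiction. ∎

Only the first meal of a philosopher can fail to follow a fresh session. An admissible run therefore has finitely many collisions, which proves eventual safety.

### 4.4 Starvation freedom

Fix an admissible run. In the chordal case let $i_0=2$. In the general case choose $i_0\ge2$ beyond the last collision. A session is *late* if it starts at step $i_0$ or later.

A *round* of $u$ is an interval of steps, from $i_0$ on and within a session of $u$, such that:

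- some neighbour of $u$ eats at some step of the interval; and
- each neighbour of $u$ is not eating at some step of the interval.

Suppose that a fresh session of $y$ ends at level $\ell$ and is followed by a meal. Call its last $T(\ell)$ steps the *approach* to that meal. The command law makes $y$ quiet throughout the approach. Consequently:

> (†) If $y$ or a neighbour of $y$ eats at step $i$, the approach to any meal of $y$ starting after $i$ lies entirely after $i$.

**Lemma 4.5 (Shared pause).** Let $J$ be the union of $R$ consecutive rounds of $u$. Then some neighbour of $u$ has a session that lies in $J$, begins after the first step of $J$, and is followed by a meal throughout whose approach $u$ is quiet.

*Proof.* Call a meal *new* if it follows a session that begins after the first step of $J$. If two meals of one philosopher meet $J$, the second is new.

**Chordal case.** A meal of a neighbour meets at most two rounds. Divide $J$ into $2N$ groups of three rounds. The neighbours' meals that are not new meet at most $2(N-1)$ groups, so some group meets only new ones.

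Consider a neighbour that precedes $u$ in the vertex order. In a session beginning after the first step of $J$, it has $u$ as a senior, so it cannot be admitted during $J$. All neighbours that eat in our group are therefore later than $u$, and they form a clique.

One member of this clique eats at a step $i$ of the first round. A member $y$ eats in the third round, in a meal that must have started after the first round. By (†), the approach to this meal lies after $i$, and hence inside the group. No member of the clique eats during it, so $u$ is quiet.

**General case.** Put $m=3N+2$, and divide $J$ into $m$ blocks with equal numbers of rounds. If fewer neighbours of $u$ eat in some block than in the whole interval, pass to that block and divide again. The number of such neighbours always lies between $1$ and $N-1$. Since $R=m^N$, we obtain $m$ consecutive blocks, each a union of rounds, in all of which the same set $B$ of neighbours eats.

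Each member of $B$ has both eating and non-eating steps in every block. Its meals that start after block 1 are new. Let $A$ be the vertex set of a component of the complement of the graph induced by $B$. Then $B\setminus A\subseteq C(A)$.

Suppose first that a vertex of $C(A)$ eats at a step $i$ in blocks $2,\dots,m-1$. There are no collisions, so no member of $A$ eats at step $i$. Let $y$ be a member of $A$ that is first to eat after $i$. By (†), its approach lies after $i$. During the approach, no member of $A$ eats, by the choice of $y$. No member of $B\setminus A$ eats either, since these are neighbours of $y$. Thus $u$ is quiet, as required.

Suppose instead that no vertex of $C(A)$ eats in those blocks. Then $B=A$. If $A=\{y\}$, take a meal of $y$ that meets block 3. By (†), its approach lies within our blocks, and no neighbour of $u$ eats during it.

It remains to exclude $|A|\ge2$. There are no withdrawals, so the set $Z$ of hungry vertices of $C(A)$ can only grow during blocks $2,\dots,m-1$. It contains $u$ and changes at most $N-1$ times. These $3N$ blocks form $N$ groups of three, so $Z$ is constant in some group.

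Every $y\in A$ has a whole session in this group that is followed by a meal. At the step when it became admitted, some $X\in I_y$ satisfied

$$Z\subseteq O_y\subseteq X\subseteq H_y,\qquad H_y\cap C(A)=Z.$$

Hence $X\cap C(A)=Z$. As this holds for every $y\in A$, it contradicts (A2). ∎

**Corollary 4.6 (Levels are inherited).** If $u$ is admitted and has level at least $\lambda$ throughout $J$, the session given by Lemma 4.5 reaches level at least $\lambda$.

*Proof.* Otherwise the approach has length at least $T(\lambda-1)=T(\lambda)+L$, contradicting Lemma 4.3 for $u$. ∎

**Lemma 4.7 (The top level is not reached).** No late session reaches level $N$.

*Proof.* Suppose that a late session of $u$ reaches level $\lambda+1$. There are $M=\Lambda R$ steps at which its counter rises from $\lambda M$ to $(\lambda+1)M$. At each of them $u$ is admitted and quiet.

Cut the interval spanned by these steps into $R$ intervals containing $\Lambda$ of them each. Each interval has a quiet step. By Lemma 4.3, each also has a step at which a neighbour eats. The intervals are therefore rounds. By Corollary 4.6, the session contains another session that starts strictly later and reaches level at least $\lambda$.

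Starting from level $N$ and iterating, we obtain $N+1$ nested sessions with distinct starting steps. They must belong to distinct philosophers, which is impossible. ∎

**Lemma 4.8 (Admission leads to eating).** No philosopher is admitted throughout $K=(N(N+2)R+1)R$ consecutive rounds.

*Proof.* By Lemma 4.5, each batch of $R$ rounds contains at least $T(N)=L$ quiet steps. After $NM/L=N(N+2)R$ batches, the philosopher has level $N$. Applied to the next batch, Corollary 4.6 gives a late session of level $N$. This contradicts Lemma 4.7. ∎

*Proof of Theorem 4.2.* Eventual safety was proved in Section 4.3. Suppose that the set $S$ of starving philosophers is nonempty. By (A1), some $u\in S$ has $X=E(u)\cap S\in I_u$.

Eventually all of $S$ is hungry, and every neighbour outside $S$ has left $O_u$. Then $O_u\subseteq X\subseteq H_u$, so $u$ is admitted from that step on. By Lemma 4.3, its neighbours eat at infinitely many steps. All meals are finite, so the rest of its session contains infinitely many consecutive rounds. This contradicts Lemma 4.8. ∎

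### 4.5 Waiting and recovery times

**Proposition 4.9.** In the chordal case, suppose that meals last at most $\tau\ge1$ steps. From any configuration, every session lasts $N^{O(1)}\tau$ steps, and collisions cease within $N^{O(1)}\tau$ steps.

*Proof.* From step 2 on, any $\tau+\Lambda$ consecutive steps at which $u$ is admitted form a round. By Lemma 4.8, there are fewer than $D=K(\tau+\Lambda)$ consecutive such steps. Since $R=6N$, we have $D=N^{O(1)}\tau$.

We show by induction that sessions of the $j$-th vertex from the end of the order last at most $j(D+3)$ steps. Call this vertex $u$, and disregard steps 0 and 1. Within $(j-1)(D+3)+1$ steps of its session, every later neighbour has been non-hungry. Then $O_u\in I_u$, so $u$ is admitted, and the bound follows.

Sessions that are not fresh start by step 1. By Lemma 4.4, there is no collision after step $N(D+3)+\tau+1$. ∎

## 5. Classifying conflict graphs

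### 5.1 Constructing admission rules

**Lemma 5.1 (Extensions).** The class of graphs with an admission rule is closed under disjoint union, and under adding a vertex whose neighbours form a clique.

*Proof.* For a disjoint union, keep both rules. Condition (A1) follows by intersecting $S$ with one of the graphs. In (A2), the set $A\cup C(A)$ lies in a single graph.

For a new vertex $v_0$, put $I_{v_0}=\{\emptyset\}$. At an old vertex, accept $X$ exactly when the old rule accepts $X\setminus\{v_0\}$. Condition (A1) holds directly for $S=\{v_0\}$, and otherwise follows from the old rule applied to $S\setminus\{v_0\}$.

For (A2), take $y=v_0$ if $v_0\in A$. Otherwise $v_0\notin C(A)$, because $A$ contains two non-adjacent vertices, and the old choice of $y$ works. ∎

A *circular-arc graph* is an intersection graph of arcs of a circle. We use two published results about a co-bipartite graph $G$.

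- $G$ has an orientation whose in-neighbourhoods are cliques if and only if it is a circular-arc graph [11, Theorem 10, with all arcs reversed].
- $G$ is a circular-arc graph if and only if its complement is an intersection graph of disjoint rightward horizontal rays and disjoint upward vertical rays [17].

Read off the coordinates of the rays' endpoints, negate the second coordinate, and break ties. A co-bipartite circular-arc graph then has a partition into cliques $P,Q$ and injective functions $\alpha,\beta:V\to\mathbb R$ such that, for $x\in P$ and $y\in Q$,

$$x\text{ and }y\text{ are non-adjacent}\iff \alpha(x)<\alpha(y)\ \text{ and }\ \beta(x)<\beta(y).$$

**Lemma 5.2 (Two cliques).** Every co-bipartite circular-arc graph has an admission rule.

*Proof.* For $y\in Q$, let $X\subseteq E(y)$ belong to $I_y$ when every member of $X\cap P$ has smaller $\alpha$ than $y$, and every member of $X\cap Q$ has larger $\alpha$ than $y$.

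For $x\in P$, let $X\subseteq E(x)$ belong to $I_x$ when either

- (i) some member of $X\cap Q$ has smaller $\alpha$ than $x$; or
- (ii) $X\subseteq P$, and every member of $X$ has smaller $\beta$ than $x$.

*Condition (A1).* If $S\subseteq P$, take its vertex with largest $\beta$. Otherwise let $y$ have least $\alpha$ in $S\cap Q$. If some $x\in S\cap P$ has $\alpha(x)>\alpha(y)$, then $x$ is adjacent to $y$ and (i) applies to $x$. If there is no such $x$, then $E(y)\cap S\in I_y$.

*Condition (A2).* Every vertex of $A$ has a non-neighbour in $A$, which lies in the other clique. Choose $x\in A\cap P$ with least $\alpha$, and a non-neighbour $y\in A\cap Q$. Suppose that $X\in I_x$ and $Y\in I_y$ both meet $C(A)$ exactly in $Z$.

In case (i), some $b\in X\cap Q$ has $\alpha(b)<\alpha(x)$. It is adjacent to all of $A\cap P$, so $b\notin A$ and $b\in C(A)$. Thus $b\in Z\subseteq Y$. But $\alpha(b)<\alpha(y)$, contradicting $Y\in I_y$.

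In case (ii), take $z\in Z\subseteq P$. Then $\beta(z)<\beta(x)<\beta(y)$. Since $z\in Y$, also $\alpha(z)<\alpha(y)$. Hence $z$ is not adjacent to $y$, contradicting $z\in C(A)$. ∎

### 5.2 Proof of Theorem 1.2

Parts 1 and 2 follow from Theorems 3.7 and 4.2, and part 3(b) follows from part 2.

Part 3(d) follows from part 2, the cited theorem of [11], Lemma 5.2 and Theorem 4.2. The triangle and the 4-cycle are co-bipartite circular-arc graphs, and longer rings are excluded by part 2. This gives 3(a).

For 3(c), suppose that a triangle-free graph is stabilisable. The orientation in part 2 has in-degrees at most one, so each component has at most one cycle. Such a cycle is a hole, and must have length four. Conversely, each permitted component is built from a single vertex or a 4-cycle by adding leaves. Lemmas 5.1 and 5.2 give an admission rule, and Theorem 4.2 applies. ∎

### 5.3 The necessary conditions are not sufficient

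**Example 5.3.** Take vertices $(i,j)$ with $i\in\mathbb Z_4$ and $1\le j\le5$. Vertices with the same $i$ form a clique. In addition, join $(i,j)$ to $(i+1,k)$ exactly when

$$j=1,\quad\text{or}\quad k\le2,\quad\text{or}\quad(j\le3\text{ and }k\le4).$$

Closed neighbourhoods within a clique shrink as $j$ grows. A hole therefore uses at most one vertex per clique, and has length four. Orient edges from clique $i$ to clique $i+1$, and by increasing $j$ within a clique. All in-neighbourhoods are then cliques. Both necessary conditions of Theorem 1.2(2) hold.

Suppose that the graph is stabilisable. Each edge between consecutive cliques lies in a hole that shares an edge with the hole formed by the vertices $(i,1)$. By Corollary 3.5, the arrows between cliques all point forwards or all point backwards.

If they point forwards, apply Lemma 3.2 to the four vertices $(i,2)$. One of them insists on its two neighbours in this hole, and the induced path

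$$(i-2,5),\ (i-1,2),\ (i,2),\ (i+1,2)$$

contradicts Lemma 3.6. If they point backwards, use the four vertices $(i,3)$ and the induced path

$$(i+2,4),\ (i+1,3),\ (i,3),\ (i-1,3).$$

Hence the graph is not stabilisable.

## 6. Related Work

### 6.1 Comparison with the feedback control solution

The architecture and the polled dynamics are those of Choppella, Viswanath and Sanjeev [3], whose priority graph descends from Chandy and Misra [2]. Our set of seniors plays the role of their dominance vector.

Their controller works on every graph from its designated initial state, and lets a philosopher eat only when it dominates every neighbour. Lemma 3.2 shows that a stabilising controller must sometimes go ahead regardless of what its memory says. Theorem 3.7 shows that on a ring of five or more, no control law with the same inputs can do so correctly.

### 6.2 Self-stabilising solutions

Self-stabilisation is due to Dijkstra [7]. Our requirement on runs is the weaker form called pseudo-stabilisation [1], so the negative results also cover the usual form.

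Stabilising solutions to the Dining Philosophers problem are known for rings [12], for general graphs with malicious crashes [15], and for conflicts between processes that need not be communication neighbours [5]. They rely on exchanging protocol information, such as tokens or priorities, beyond the three activities. To our knowledge, the graphs on which the activities alone suffice have not been studied.

### 6.3 Other approaches and borrowed ideas

Starving a philosopher by overlapping its neighbours' meals goes back to Dijkstra [6]. The deadlock in Lemma 3.2 is in the spirit of Gouda and Multari's argument that stabilising protocols need timeouts [10]. Lehmann and Rabin [13] used coins to overcome an impossibility caused by symmetry. The obstruction here persists with both names and coins.

Yielding to philosophers who were already waiting is the doorway technique, used for this problem by Choy and Singh [4]. Prime periods are a familiar way to coordinate unaligned schedules, as in [8]. Withdrawals correspond to locks with timeout [16].

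The orientations in Theorem 3.7 were introduced by Skrien [18], and the graphs admitting them are now called *1-perfectly orientable*. The graph-theoretic counterpart of Corollary 3.5 appears in [11]. An earlier example of a graph class that captures the power of a synchronisation mechanism is due to Henderson and Zalcstein [14].

## 7. Conclusion and Future Work

When controllers observe only activities, the ability to recover from faults is a property of the conflict graph. With withdrawals, that property is chordality. Without them, some graphs with 4-cycles also qualify, but the ring of five does not.

Three questions remain open. First, we have not classified all graphs in the model without withdrawals. Example 5.3 shows that our two necessary conditions are not enough. Second, our polynomial time bounds are proved only for chordal graphs and are not optimised. Third, our controllers use the synchronous steps of [3], and we do not know which of the positive results survive bounded but variable sensing delays.

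## References

[1] J. E. Burns, M. G. Gouda and R. E. Miller. Stabilization and pseudo-stabilization. *Distributed Computing* 7, 1993.

[2] K. M. Chandy and J. Misra. The drinking philosophers problem. *ACM TOPLAS* 6, 1984.

[3] V. Choppella, K. Viswanath and A. Sanjeev. Generalised Dining Philosophers as Feedback Control. arXiv:1805.02010, 2018.

[4] M. Choy and A. K. Singh. Efficient fault-tolerant algorithms for distributed resource allocation. *ACM TOPLAS* 17, 1995.

[5] P. Danturi, M. Nesterenko and S. Tixeuil. Self-stabilizing philosophers with generic conflicts. *ACM Transactions on Autonomous and Adaptive Systems* 4, 2009.

[6] E. W. Dijkstra. Hierarchical ordering of sequential processes. *Acta Informatica* 1, 1971.

[7] E. W. Dijkstra. Self-stabilizing systems in spite of distributed control. *Communications of the ACM* 17, 1974.

[8] P. Dutta and D. Culler. Practical asynchronous neighbor discovery and rendezvous for mobile sensing applications. *SenSys*, 2008.

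[9] D. R. Fulkerson and O. A. Gross. Incidence matrices and interval graphs. *Pacific Journal of Mathematics* 15, 1965.

[10] M. G. Gouda and N. J. Multari. Stabilizing communication protocols. *IEEE Transactions on Computers* 40, 1991.

[11] T. R. Hartinger and M. Milanič. Partial characterizations of 1-perfectly orientable graphs. *Journal of Graph Theory* 85, 2017. Numbering follows arXiv:1411.6663.

[12] D. Hoover and J. Poole. A distributed self-stabilizing solution to the dining philosophers problem. *Information Processing Letters* 41, 1992.

[13] D. Lehmann and M. O. Rabin. On the advantages of free choice: a symmetric and fully distributed solution to the dining philosophers problem. *POPL*, 1981.

[14] P. B. Henderson and Y. Zalcstein. A graph-theoretic characterization of the PV-chunk class of synchronizing primitives. *SIAM Journal on Computing* 6, 1977.

[15] M. Nesterenko and A. Arora. Dining philosophers that tolerate malicious crashes. *ICDCS*, 2002.

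[16] M. L. Scott and W. N. Scherer III. Scalable queue-based spin locks with timeout. *PPoPP*, 2001.

[17] A. M. S. Shrestha, S. Tayu and S. Ueno. On orthogonal ray graphs. *Discrete Applied Mathematics* 158, 2010.

[18] D. J. Skrien. A relationship between triangulated graphs, comparability graphs, proper interval graphs, proper circular-arc graphs, and nested interval graphs. *Journal of Graph Theory* 6, 1982.
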